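\documentclass[10pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\BB}{\mathbb B}
\newcommand{\wh}{\widehat}
\newcommand{\mc}{\mathcal}
\newcommand{\Let}{\triangleq}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}

\title[The Price of Conditioning]{The Price of Conditioning Portfolio Decisions\\
under Optimal Transport Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A conditional rule observes side information, scores each portfolio without
reference to the other available portfolios, and selects the best one.
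Examples include predict-then-optimize and robust conditioning of an optimal
transport ambiguity set. We determine how well such rules can protect against
shifts of the covariate-return distribution. For losses of unit range and
squared-norm transport costs, we compare the worst-case loss of a rule at
radius $r$ with that of the best deterministic policy at radius $R$. In the
worst case over data sets and decision problems, the smallest achievable gap is
$\tau+O(\tau^{4/3})$, where $\tau=Sr/R$ and $S$ is a variational constant of
the covariate norm. With $n$ covariates, $\sqrt{n/12}\le S\le n/2$. In the
Euclidean case we compute $S\sim\sqrt{n/(2\pi)}$ exactly, and the leading term
is attained by conditioning on a ball with a randomly displaced center. The
sharp lower bound uses finite sets of portfolios. For small $\tau$, lower bounds
of the same order hold over polytopes for all rules based on conditional
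ambiguity sets, and for the long-only mean-variance model of Nguyen et al.\
under any tuning.
\end{abstract}

\maketitle

\section{Introduction}

We ask how much protection against distribution shift a portfolio manager gives
up by conditioning on side information before optimizing. Let $X\in\R^n$ be a
vector of covariates and $Y\in\R^m$ a vector of returns. Let $\BB(r)$ be the set
of their joint distributions within type-2 Wasserstein distance $r$ of an
empirical distribution. Upon observing $X=x_0$, Nguyen, Zhang, Wang, Blanchet,
Delage and Ye~\cite{source} propose to solve
\begin{equation}\label{eq:source}
 \min_{\alpha,\beta}\ \sup_{\QQ\in\BB(\sqrt\rho),\ \QQ(X\in\mc N_\gamma(x_0))\ge\eps}
 \EE_\QQ[\ell(Y,\alpha,\beta)\mid X\in\mc N_\gamma(x_0)].
\end{equation}
Here $\alpha$ is the allocation, $\beta$ is an auxiliary variable of the risk
criterion, and $\mc N_\gamma(x_0)=\{x:\|x-x_0\|^2\le\gamma\}$ defines the fiber.
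They derive conic reformulations of~\eqref{eq:source}, and they motivate it as
an end-to-end alternative to forecasting first and optimizing afterwards.

Solving~\eqref{eq:source} at every $x_0$ produces a policy $\pi$. If the
distribution may shift within $\BB(r)$, then the quantity at stake when this
policy is deployed is
\begin{equation}\label{eq:J}
 J_r(\pi)\Let\sup_{\QQ\in\BB(r)}\EE_\QQ[\ell(Y,\pi(X))].
\end{equation}
Conditional minimax decisions need not minimize an unconditional worst-case
loss such as~\eqref{eq:J}. This familiar fact says nothing about the size of
the gap. It also leaves open whether a better conditional model, possibly with
a somewhat larger radius, would close it.

We answer both questions in the worst case. Write $V_R$ for the optimal value of
$J_R$ over deterministic policies. We let the manager use \emph{any} conditional
scoring of portfolios, and we ask only that $J_r$ be close to $V_R$, where $R$
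may be much larger than $r$. For losses of unit range, the best possible
guarantee is
\[
 J_r-V_R\ \le\ (1+o(1))\,S\,\frac rR\qquad\text{as } Sr/R\to0,
\]
uniformly over dimensions and norms. For $n$ Euclidean covariates,
$S\sim\sqrt{n/(2\pi)}$. To come within a small tolerance $\delta$ of the optimal
policy, a conditional rule therefore needs that policy to be handicapped by a
transport budget about $n/(2\pi\delta^2)$ times larger.

\subsection{Main Contributions}
\begin{enumerate}[leftmargin=*]
\item We determine the price of conditioning, with its exact leading constant,
for every norm on the covariate space (Theorem~\ref{thm:main}). The lower bound
uses a linear loss and finite feasible sets. It allows randomized and
data-dependent scores, and requires neither convexity nor a probabilistic
representation of them.

\item We exhibit a rule that is optimal to first order
(Proposition~\ref{prop:upper}). In the Euclidean case it displaces the center
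of the fiber uniformly within the fiber, conditions the empirical distribution,
and then robustifies in the returns only. This is a sequential pipeline. Thus,
by our criterion, integrating the conditioning into the adversary's problem
brings no first-order gain.

\item For small $Sr/R$, we prove lower bounds of the same order for convex
portfolio problems. They cover all conditional ambiguity sets chosen without
knowledge of the feasible set (Theorem~\ref{thm:polytope}). They also cover the
mean-variance version of~\eqref{eq:source} when $(\rho,\gamma,\eps)$ is tuned at
each $x_0$ with full knowledge of the problem (Theorem~\ref{thm:mv}).

\item For Euclidean covariates, at most $N$ samples, rules based on conditional
ambiguity sets and a fixed small tolerance, the necessary and sufficient ratio
$R/r$ has order $\sqrt{\min\{n,\log N\}}$ (Theorem~\ref{thm:N}). The hard market
has at most $n+1$ assets.
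\end{enumerate}

\subsection{Related Literature}

Conditional models for decisions with side information include weighted sample
averages~\cite{BK}, type-$\infty$ robust conditioning~\cite{local}, probability
trimmings~\cite{EM}, and model~\eqref{eq:source}. Xie and Li~\cite{XL} represent
several of them as unions of transport balls in the return space. Zhang, Yang
and Gao~\cite{ZYG} instead optimize a criterion like~\eqref{eq:J} over all
policies for the newsvendor problem. We are not aware of an earlier sharp
comparison between these two approaches.

The conflict between conditional and ex ante minimax decisions is
classical~\cite{ES,GH}; see~\cite{Lim} for a recent treatment. Hanany and
Klibanoff~\cite{HK} restore consistency through updates that depend on the
decision problem. Our results measure what is lost under transport ambiguity
when this dependence is forbidden. The closest quantitative work is that of
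Iancu, Petrik and Subramanian~\cite{IPS}, who approximate the \emph{values} of a
static risk measure by compositions of conditional ones on a scenario tree. We
compare \emph{decisions}, optimize over arbitrary conditional scores, and allow
the radius to change. The demand that one forecast serve many decision problems
also underlies omniprediction~\cite{omni}.

The idea behind our upper bound, adding noise to the input to stabilize the
output, is randomized smoothing~\cite{Lec,CRK}. Random centers appear in metric
partitions~\cite{CCGGP} and in localized conformal prediction~\cite{HB}. Yang et
al.~\cite{Yang} optimize the smoothing distribution by isoperimetry and prove
limits for smoothing schemes. Our constant $S$ is an analogue of the separation
modulus of a normed space~\cite{CCGGP,Naor}, and our estimates of it follow
these lines of work. The new part is the converse, which shows that no
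conditional rule improves on smoothing to first order. Its main external tool
is reverse hypercontractivity~\cite{MORSS}.

\textbf{Notations.} We write $[N]=\{1,\dots,N\}$, and $\TV(W,W')\in[0,1]$ for the
total variation distance between the laws of $W$ and $W'$. The Euclidean unit
ball of $\R^n$ has volume $v_n$, with $v_0=1$. The symbols $c,C,\tau_0$ denote
positive universal constants, which may change between occurrences. In
particular, they depend on neither the dimension nor the norm. Proofs are
collected in the appendix.

\section{Problem Setup}\label{sec:setup}

Fix a norm $\|\cdot\|$ on $\R^n$. A \emph{market} consists of a closed set
$\mc Y\subseteq\R^m$ and samples $(\wh x_i,\wh y_i)\in\R^n\times\mc Y$, $i\in[N]$.
Let $(\wh X,\wh Y)$ have the empirical distribution $\wh\PP$. The set $\BB(r)$
consists of the laws of all pairs $(X,Y)\in\R^n\times\mc Y$ that can be coupled
with $(\wh X,\wh Y)$ so that
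\[
 \EE\big[\|X-\wh X\|^2+\|Y-\wh Y\|_2^2\big]\le r^2 .
\]
This is the ground cost of the second-order cone reformulations in~\cite{source}.

A \emph{decision problem} is a compact metric space $\mc A$ together with a
continuous loss $\ell:\mc Y\times\mc A\to\R$ whose values lie in an interval of
length one. An action may include an auxiliary variable such as $\beta$. The
problem is \emph{linear} if $\mc A\subset\R^m$ and $\ell(y,\alpha)=-y^\top\alpha$.

A policy is a measurable map $\pi(x,\omega)\in\mc A$, where $\omega$ is a random
seed independent of $(X,Y)$. The expectation in~\eqref{eq:J} also averages over
$\omega$, and $V_R$ is the infimum of $J_R$ over deterministic policies. If the
problem is convex in the action, then averaging a policy over its seed gives a
deterministic policy that is at least as good.

\begin{definition}[Conditional rule]\label{def:rule}
A conditional rule assigns a real score $\Phi_{x,\omega}(g)$, measurable in
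$\omega$, to every bounded continuous $g:\mc Y\to\R$, such that
\begin{equation}\label{eq:strict}
 \Phi_{x,\omega}(g+t)>\Phi_{x,\omega}(g)\qquad\text{for all constants }t>0.
\end{equation}
In each decision problem it follows a policy with
$\pi(x,\omega)\in\arg\min_{a\in\mc A}\Phi_{x,\omega}(\ell(\cdot,a))$.
The rule is set-based if
$\Phi_{x,\omega}(g)=\sup_{\mu\in\mc C(x,\omega)}\EE_\mu[g(Y)]$ for some nonempty
sets $\mc C(x,\omega)$ of distributions on $\mc Y$.
\end{definition}

The scores may depend on the whole data set and on $(r,R)$, and ties may be
broken differently in each problem. The essential restriction is that the score
of an action does not depend on which other actions are feasible. Forecasts,
conditional risk measures and variance penalties all qualify.
Model~\eqref{eq:source}, with any feasible parameters chosen from the data and
$x_0$, is set-based.

\begin{definition}[Price of conditioning]
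For $r,R>0$, with $\pi$ the policy followed by the rule,
\[
 \Delta(r,R)\Let\sup_{\text{markets}}\ \inf_{\text{conditional rules}}\
 \sup_{\text{decision problems}}\ \big\{J_r(\pi)-V_R\big\}\in[0,1].
\]
\end{definition}

\subsection{Smoothing constant}

For a square-integrable random vector $W$ in $\R^n$, put
\[
 M(W)\Let(\EE\|W\|^2)^{1/2},\qquad
 L(W)\Let\sup_{u\ne0}\frac{\TV(W+u,W)}{\|u\|},\qquad
 S\Let\inf_{W:\,L(W)<\infty}M(W)L(W).
\]
The product $M(W)L(W)$ is scale invariant. It measures how far noise must move a
point in order to hide a small shift of that point.

\begin{proposition}[Values of the smoothing constant]\label{prop:S}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every norm on $\R^n$ satisfies $\sqrt{n/12}\le S\le n/2$.
\item For the Euclidean norm, the uniform distribution on a ball is optimal, and
\[
 S=\sqrt{\frac n{n+2}}\;\frac{v_{n-1}}{v_n}\sim\sqrt{\frac n{2\pi}}.
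\]
\item For the $l_q$-norm with $q\in[1,\infty]$, we have
$c\le S/n^{\max\{1/2,1/q\}}\le C$.
\end{enumerate}
\end{proposition}

\subsection{Discussion and roadmap}

Throughout the paper,
\[
 \tau\Let Sr/R .
\]
Section~\ref{sec:exact} identifies $\Delta(r,R)$ with $\tau$ to first order.
Section~\ref{sec:convex} treats convex feasible sets, problem-dependent tuning
and bounded sample sizes.

The upper bounds hold in every market, whereas the lower bounds are worst-case
statements. The markets that yield the sharp constant have very many samples
and assets. For convex feasible sets we obtain the order of the price for
set-based rules, and we do not determine the constant. We take $r$ as given and
do not study its statistical calibration.

\section{Exact Price for General Conditional Rules}\label{sec:exact}

\begin{theorem}[Price of conditioning]\label{thm:main}
For every dimension $n$, every norm on $\R^n$ and all $r,R>0$,
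\[
 |\Delta(r,R)-\tau|\le C\tau^{4/3}
 \qquad\text{and}\qquad
 c\min\{1,\tau\}\le\Delta(r,R)\le C\min\{1,\tau\}.
\]
\end{theorem}

By Proposition~\ref{prop:S}(i), no choice of norm removes the dependence on the
dimension. Whenever $R\le r\sqrt n$, there is a market in which every conditional
rule loses a fixed fraction of the range of the loss in some problem. The next
two subsections give the two halves of the theorem.

\subsection{Conditioning on a random fiber}

Let $Z(x,\omega)\in\R^n$ be a measurable random signal. Let $\mu_z$ be a Borel
version of the conditional law of $\wh Y$ given $Z(\wh X,\omega)=z$. Given
$\kappa>0$, let $\mc C_z$ be the set of distributions on $\mc Y$ within type-2
Wasserstein distance $\kappa$ of $\mu_z$. The \emph{random fiber rule} is the
set-based rule with $\mc C(x,\omega)=\mc C_{Z(x,\omega)}$, with ties broken as a
function of $\mu_{Z(x,\omega)}$.

\begin{proposition}[Guarantee for random fibers]\label{prop:upper}
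Suppose that $z\mapsto\mu_z$ takes countably many values, that
$\TV(Z(x,\omega),Z(x',\omega))\le L\|x-x'\|$ for all $x,x'$, and that
$\EE\|Z(\wh X,\omega)-\wh X\|^2+\kappa^2\le R^2$. Then in every decision problem
the random fiber rule satisfies
\[
 J_r(\pi)\le V_R+Lr+r^2/\kappa^2 .
\]
\end{proposition}

For Euclidean covariates, draw $z$ uniformly from the ball of radius $h$ around
$x_0$. Then $\mu_z$ is the empirical distribution of the returns $\wh y_i$ with
$\|\wh x_i-z\|_2\le h$, or any fixed law if there are none. The guarantee becomes
\[
 J_r(\pi)\le V_R+\frac{v_{n-1}}{v_n}\,\frac rh+\frac{r^2}{\kappa^2},
 \qquad R^2=\frac{n h^2}{n+2}+\kappa^2 .
\]
For small $\tau$, the choice $\kappa^2=R^2\sqrt{r/R}$ makes the excess at most
$\tau+C\tau^{3/2}$.

\subsection{Optimality among all conditional rules}

\begin{theorem}[Sharp lower bound]\label{thm:lower}
Suppose that $\tau\le\tau_0$. There is a market in which, for every conditional
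rule, some linear decision problem with a finite feasible set satisfies
$J_r(\pi)-V_R\ge\tau-C\tau^{4/3}$.
\end{theorem}

The proof uses two families of portfolios indexed by a location $z$. Each
portfolio pays a penalty when $z$ is far from the sample's covariate, and it
carries mean-zero noise. The \emph{steady} portfolios all share the same noise,
so switching among them is harmless. The noise of the \emph{fragile} portfolios
varies with $z$. By moving covariates slightly, the adversary can then steer
each sample toward a portfolio that does badly on it. A policy using fragile
portfolios must either spread widely over $z$ and pay the penalty, or remain
concentrated and be exploited. This trade-off is the one that defines $S$.

The two families differ in the dependence \emph{between} portfolios, which is
invisible when portfolios are scored one at a time. To make this precise for an
arbitrary score, we offer many slightly resampled versions of each fragile
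portfolio. Reverse hypercontractivity shows that one of them almost always
scores better than its steady counterpart. The number of versions needed does
not depend on the sample size, so all of them remain exploitable.

\begin{remark}[Coupling the decisions]
The price is due to conditioning and not to the infinite dimension of the policy
space. Assign an action to each sample covariate, and at a new $x$ use the action
of the nearest one. Rounding to the nearest sample covariate at most doubles a
displacement from a sample. Hence $J_r$ of this policy is at most its worst-case
loss over the laws in $\BB(2r)$ whose covariates are sample covariates. The
infimum of that loss over the at most $N$ actions, chosen jointly, is at most
$V_{2r}$ in every dimension.
\end{remark}

\section{Price for Convex Portfolio Problems}\label{sec:convex}

\subsection{Conditional ambiguity sets}

When the feasible set is convex, a pessimistic manager can diversify. For
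set-based rules this saves at most a constant factor.

\begin{theorem}[Polyhedral feasible sets]\label{thm:polytope}
Suppose that $\tau\le\tau_0$. There is a market in which, for every set-based
rule, some linear decision problem over a polytope satisfies
$J_r(\pi)-V_R\ge\tau/80$.
\end{theorem}

\subsection{Mean-variance allocation with arbitrary tuning}

In practice the parameters of~\eqref{eq:source} are tuned for the problem at
hand, which Definition~\ref{def:rule} does not allow. The next result covers
such tuning. Let $\mc Y=\R^m$, let $\alpha$ range over the probability simplex and
$\beta$ over $\R$, and consider
\begin{equation}\label{eq:mv}
 \ell(y,\alpha,\beta)=(y^\top\alpha-\beta)^2-\eta\,y^\top\alpha,\qquad\eta>0 .
\end{equation}
We define $J_r$ and $V_R$ as before. As in~\cite{source}, the mass constraint is
read as a strict inequality when $\eps=0$. This loss is unbounded, so we measure
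the gap in units of $\eta\sigma$, where $\sigma$ is the difference between the
largest and the smallest return in the data.

\begin{theorem}[Mean-variance loss function]\label{thm:mv}
Suppose that $\tau\le\tau_0$ and $\eta>0$. There is a market with $\sigma>0$ and
the following property. Let $\pi$ be any policy such that, for each $x_0$, the
pair $\pi(x_0)$ solves~\eqref{eq:source} with loss~\eqref{eq:mv} for some
parameters $(\rho,\gamma,\eps)$ at which the optimal value is finite. Then
$J_r(\pi)-V_R\ge\eta\sigma\tau/3$.
\end{theorem}

\subsection{Dependence on the sample size}

\begin{theorem}[Markets with at most $N$ samples]\label{thm:N}
Let the covariate norm be Euclidean, let $N\ge2$, and put
$k=\min\{n,\lfloor\log_2N\rfloor\}$.
\begin{enumerate}[label=(\roman*)]
\item Every market with at most $N$ samples admits a set-based rule such that
$J_r(\pi)-V_R\le C\sqrt k\,r/R$ in all decision problems.
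\item If $R\le r\sqrt k/8$, then there is a market with $2^k$ samples and $k+1$
assets in which, for every set-based rule, some linear decision problem over a
polytope satisfies $J_r(\pi)-V_R\ge1/100$.
\end{enumerate}
\end{theorem}

The market in part (ii) has a bond and $k$ risky assets, each with its own
signal. An investor who trades all the assets should follow the signals, since
the adversary can corrupt only a small fraction of them. An investor restricted
to one asset should ignore its signal. No conditional ambiguity set serves all
of these investors.

\appendix
\section{Proofs of Main Results}

\subsection{Proofs of Section~\ref{sec:setup}}

Adding an independent vector to $W$ does not increase $L(W)$. By adding a small
Gaussian vector, we may therefore restrict the infimum defining $S$ to smooth
densities with integrable derivatives. For a $C^1$ density $\psi$, integration
along segments and Fatou's lemma give
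\begin{equation}\label{eq:L}
 L(W)=\sup_{\|u\|\le1}\tfrac12\|\partial_u\psi\|_{L^1}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:S}]
Write $L=L(W)$ and $M=M(W)$.

(i) Let $\xi$ have dual norm one, and choose $u$ with $\|u\|=\xi^\top u=1$.
Comparing $W$ with $W+tu$ gives $\PP(a<\xi^\top W\le a+t)\le Lt$. Thus
$\xi^\top W$ has a density bounded by $L$, and so
\begin{equation}\label{eq:1d}
 \EE|\xi^\top W|\ge\frac1{4L},\qquad \EE(\xi^\top W)^2\ge\frac1{12L^2}.
\end{equation}
With $\Sigma=\EE WW^\top$, this says that $\|\xi\|_*^2\le12L^2\,\xi^\top\Sigma\xi$
for all $\xi$. By duality, $w^\top\Sigma^{-1}w\le12L^2\|w\|^2$ for all $w$.
Taking $w=W$ and expectations gives $n\le12L^2M^2$. Conversely, let $W$ be
uniform on the unit ball $B$. For $\|u\|\le2$ the set $B\cap(B+u)$ contains
$u/2+(1-\|u\|/2)B$. Hence $L\le n/2$, while $M\le1$.

(ii) Let $W$ be uniform on the unit ball $B$. Then $M^2=n/(n+2)$. Every line
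parallel to $u$ meets $(B+u)\setminus B$ in length at most $\|u\|_2$, so
$L\le v_{n-1}/v_n$.

Conversely, let $\psi$ be a smooth density. Averaging~\eqref{eq:L} over the unit
sphere gives $L\ge\frac{v_{n-1}}{nv_n}\int\|\nabla\psi\|_2$. Draw a level $t>0$
with density $\mathrm{vol}\{\psi>t\}$, and let $T$ be the radius of the ball with
the same volume as $\{\psi>t\}$. The coarea formula and the isoperimetric
inequality give $\int\|\nabla\psi\|_2\ge n\,\EE[1/T]$. Centered balls minimize
the second moment among sets of given volume, so $M^2\ge\frac n{n+2}\EE T^2$.
Finally, $\EE[1/T](\EE T^2)^{1/2}\ge1$ by Jensen's inequality. The asymptotic
form follows from Stirling's formula.

(iii) Let $q\le2$. By~\eqref{eq:1d} and Jensen's inequality,
$M\ge\|(\EE|W_j|)_j\|_q\ge n^{1/q}/(4L)$. The upper bound follows from (ii) and
$\|w\|_2\le\|w\|_q\le n^{1/q-1/2}\|w\|_2$. Now let $q\ge2$. The lower bound is
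in (i). For the upper bound, use the density $\prod_j\cos^2(\pi w_j/2)$ on
$[-1,1]^n$. Its Fisher information matrix is $\pi^2I$, so
$\|\partial_u\psi\|_{L^1}\le\pi\|u\|_2\le\pi n^{1/2-1/q}\|u\|_q$, while
$M\le n^{1/q}$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:exact}}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We may assume that $0\le\ell\le1$. The function
$a\mapsto\sup_{\mu\in\mc C_z}\EE_\mu[\ell(Y,a)]$ is lower semicontinuous on the
compact set $\mc A$. Let $a_z$ be the selected minimizer and $F(z)$ the minimum.
Both are Borel in $z$, because $\mu_z$ takes countably many values. Put
$\wh Z=Z(\wh X,\omega)$.

We first show that $\EE F(\wh Z)\le V_R$. Fix a deterministic policy $\pi'$ and
$\delta>0$. For each $z$, choose $\nu_z\in\mc C_z$ with
$\EE_{\nu_z}[\ell(Y,\pi'(z))]\ge F(z)-\delta$. This can be done measurably by
taking the first suitable element of a fixed countable weakly dense subset of
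$\mc C_z$. Given $\wh Z=z$, couple $\wh Y\sim\mu_z$ optimally with $Y\sim\nu_z$.
The law of $(\wh Z,Y)$ lies in $\BB(R)$, so $J_R(\pi')\ge\EE F(\wh Z)-\delta$.

Now let $(X,Y)$ be coupled with $(\wh X,\wh Y)$ at cost at most $r^2$,
independently of $\omega$. The total variation assumption gives
\[
 \EE[\ell(Y,a_{Z(X,\omega)})]\le\EE[\ell(Y,a_{\wh Z})]+L\,\EE\|X-\wh X\|
 \le\EE[\ell(Y,a_{\wh Z})]+Lr .
\]
By Markov's inequality, $\EE[\|Y-\wh Y\|_2^2\mid\wh Z]\le\kappa^2$ outside an
event of probability at most $r^2/\kappa^2$. When this inequality holds, the
conditional law of $Y$ given $\wh Z$ belongs to $\mc C_{\wh Z}$. Therefore
$\EE[\ell(Y,a_{\wh Z})]\le\EE F(\wh Z)+r^2/\kappa^2$.
\end{proof}

For the lower bounds, assume that $\tau\le\tau_0$ and put
\[
 \theta\Let\tau^{1/3},\qquad
 p(t)\Let\frac\tau2\min\Big\{\frac tR,\frac1\theta\Big\}^2\in[0,\theta/2]
 \quad\text{for }t\ge0.
\]
Proposition~\ref{prop:S}(i) gives $r/R\le4\tau$. The first lemma converts the
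definition of $S$ into a dual certificate on a lattice.

\begin{lemma}[Dual certificate]\label{lem:cert}
There are a lattice $\Lambda\subset\R^n$ that meets every closed ball of radius
$r$, a random vector $U\in\Lambda$ with $\|U\|\le r$ and rational probabilities,
and a function $f:\Lambda\times\Lambda\to[-1,1]$ with the following property. If
$b$ is a uniform sign independent of $U$, then
\[
 \tfrac12\EE\big[b\,f(U,v+bU)\big]+p(\|v\|)\ge(\tfrac32-C\theta)\tau
 \qquad\forall v\in\Lambda .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
By scaling, assume that $R=1$. Take $\Lambda$ to be a multiple of $\mathbb Z^n$
so fine that it meets every ball of radius $r$, and that the convex hull of
$\mc U=\{u\in\Lambda:\|u\|\le r\}$ contains the centered ball of radius
$(1-\theta)r$.

\emph{Step 1: a finite game.} Let $\mc G$ be the set of arrays
$g:\mc U\times\Lambda\to\R$ with $\sum_u\max_w|g(u,w)|\le1$ and $g(u,w)=0$ for
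$\|w\|>3/(2\theta)$. It is a finite-dimensional polytope. Consider the payoff
\[
 \Gamma(g,v)=\tfrac14\sum_{u\in\mc U}\big[g(u,v+u)-g(u,v-u)\big]+p(\|v\|).
\]
Only finitely many affine functions $\Gamma(\cdot,v)$ occur as $v$ ranges over
$\Lambda$. For a finitely supported distribution $\nu$ on $\Lambda$,
\[
 \max_{g\in\mc G}\EE_\nu\Gamma(g,v)=d+\EE_\nu p(\|v\|),\qquad
 d\Let\tfrac14\max_{u\in\mc U}\sum_{\|w\|\le3/(2\theta)}|\nu(w-u)-\nu(w+u)| .
\]
We claim that this value is at least $(\frac32-C\theta)\tau$ for every $\nu$.
Granting the claim, the minimax theorem gives $g\in\mc G$ with
$\Gamma(g,v)\ge(\frac32-C\theta)\tau$ for all $v$. Choose probabilities
$q_u\ge\max_w|g(u,w)|$ for $U$, and set $f=g/q_u$ where $q_u>0$ and $f=0$
elsewhere. This gives the required inequality. Rounding $q$ to rational
probabilities, with $f$ fixed, can be done at a cost of at most $\theta\tau$.

\emph{Step 2: truncation.} To prove the claim we may assume that
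$d+\EE_\nu p\le3\tau/2$. Then $\nu(\|v\|>1/\theta)\le3\theta^2$. The function
$\chi(v)=\min\{1,(3-2\theta\|v\|)^+\}$ is $2\theta$-Lipschitz and satisfies
$\chi(v)\|v\|^2\le\min\{\|v\|,1/\theta\}^2$. Put $a=\EE_\nu\chi\ge1-3\theta^2$,
and let $V$ have law $\chi\nu/a$. Then
\begin{equation}\label{eq:trunc}
 \frac{a\tau}2M(V)^2\le\EE_\nu p,\qquad
 2\,\TV(V+u,V-u)\le\frac{4d+4\theta r}{a}\quad\forall u\in\mc U .
\end{equation}
The second bound follows on replacing $\chi(w\pm u)$ by $\chi(w)$ in the sum over
$w$. The first bound implies that $M(V)\le2$.

\emph{Step 3: from lattice shifts to all shifts.} Let $W_1,W_2$ be independent
of each other and of $V$, with a common smooth density $\varphi$ such that
$M(W_1)\le\theta$ and $L(W_1)\le2S/\theta$. Let $\psi$ be the density of
$W=V+W_1+W_2$. For $u\in\mc U$, placing one derivative on each factor $\varphi$
gives
\[
 \|\partial_u^2\psi\|_{L^1}\le\|\partial_u\varphi\|_{L^1}^2
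 \le(4\tau/\theta)^2=16\theta\tau .
\]
Taylor's formula gives
$\|\psi(\cdot+u)-\psi(\cdot-u)-2\partial_u\psi\|_{L^1}\le\|\partial_u^2\psi\|_{L^1}$.
Together with~\eqref{eq:trunc}, $d\le3\tau/2$ and $r\le4\tau$, this yields
\[
 \tfrac12\|\partial_u\psi\|_{L^1}\le\frac{d+\theta r}a+4\theta\tau\le d+C\theta\tau
 \qquad\forall u\in\mc U.
\]
The left-hand side is convex in $u$, so the bound holds whenever
$\|u\|\le(1-\theta)r$. By~\eqref{eq:L}, $rL(W)\le d+C\theta\tau$.

Put $s=M(V)+2\theta\ge M(W)$. The definition of $S$ gives $rL(W)\ge\tau/s$, and
\eqref{eq:trunc} gives $\EE_\nu p\ge\tau s^2/2-C\theta\tau$. Consequently
\[
 d+\EE_\nu p\ge\tau\Big(\frac1s+\frac{s^2}2\Big)-C\theta\tau
 \ge(\tfrac32-C\theta)\tau .\qedhere
\]
\end{proof}

A \emph{$\theta$-resampling} of $\xi\in\{\pm1\}^N$ replaces each coordinate,
independently with probability $\theta$, by a fresh uniform sign. We use the
following consequence of reverse hypercontractivity~\cite[Theorem~3.4]{MORSS}.
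If $\xi$ is uniform, $\xi'$ is a $\theta$-resampling of $\xi$, and
$E,E'\subseteq\{\pm1\}^N$ each have uniform measure at least $\delta$, then
\begin{equation}\label{eq:rhc}
 \PP(\xi\in E,\ \xi'\in E')\ge\delta^{2/\theta}.
\end{equation}

\begin{lemma}[Resampling against an arbitrary score]\label{lem:resample}
For each $\delta\in(0,1)$ there is an integer $T=T(\delta,\theta)$ with the
following property, for every $N$ and every $F:\{\pm1\}^N\to\R$. If $\xi$ and
$\xi^0$ are uniform and $\xi^1,\dots,\xi^T$ are conditionally independent
$\theta$-resamplings of $\xi$, then
$\PP(\min_{j\in[T]}F(\xi^j)>F(\xi^0))\le3\delta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:resample}]
Let $t$ be the smallest number such that $E'=\{F\le t\}$ has measure at least
$\delta$. Then $\PP(F(\xi^0)<t)<\delta$. Let $E$ be the set of values of $\xi$ for
which $\PP(\xi^1\in E'\mid\xi)<\delta^{2/\theta}$. By~\eqref{eq:rhc}, $E$ has
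measure less than $\delta$. All $T$ resamplings therefore miss $E'$ with
probability at most $\delta+(1-\delta^{2/\theta})^T$, which is at most $2\delta$
for large $T$.
\end{proof}

We now describe two constructions that are also used in Section~\ref{app:convex}.

\textbf{The covariates.} Take $\Lambda,U,b,f$ from Lemma~\ref{lem:cert}. Let $G$
be the set of lattice points in a large cube. Let $\wh X$ be uniform on $G$ and
independent of $(U,b)$, and put $X'=\wh X+bU$. Call $x'$ \emph{interior} if
$x'\pm u\in G$ for every $u$ in the support of $U$. We take the cube so large
that $X'$ is interior with probability at least $1-\theta\tau$. Let $\mc Z$ be
the finite set of lattice points within distance $R/\theta+r$ of $G$, and define
the penalties
\[
 P_z(x)\Let p(\|z-x\|+r),\qquad z\in\mc Z,\ x\in G .
\]
Given $X'=x'$ with $x'$ interior, the pair $(U,b)$ has its unconditional law.
Writing $v=z-x'$, we have $z-\wh X=v+bU$ and $P_z(\wh X)\ge p(\|v\|)$. By
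Lemma~\ref{lem:cert},
\begin{equation}\label{eq:attack}
 \EE\big[P_z(\wh X)+\tfrac12b\,f(U,z-\wh X)\,\big|\,X'=x'\big]
 \ge(\tfrac32-C\theta)\tau
 \qquad\forall z\in\mc Z,\ x'\text{ interior}.
\end{equation}
Let $z(x)$ be a point of $\mc Z$ nearest to $x$. For all $x\in\R^n$ and
$\wh x\in G$ we have $P_{z(x)}(\wh x)\le\frac\tau{2R^2}(\|x-\wh x\|+2r)^2$.
Indeed, if $\|x-\wh x\|\le R/\theta$, then $\|z(x)-x\|\le r$. Otherwise the
right-hand side exceeds the maximum of $p$. It follows that
\begin{equation}\label{eq:bench}
 \EE\|X-\wh X\|^2\le R^2\quad\Longrightarrow\quad
 \EE P_{z(X)}(\wh X)\le(\tfrac12+C\theta)\tau .
\end{equation}

\textbf{The linear market.} Repeat each point of $G$ exactly $K$ times to obtain
$\wh x_1,\dots,\wh x_N$. Let $m=N$ and $\wh y_i=De_i$, where
$D=R\sqrt N/(\theta\tau)$, and let $\mc Y$ be the convex hull of these returns.
We identify $g\in[-1,1]^N$ with the portfolio $-g/((1+\theta)D)$, and we multiply
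all losses by $1+\theta$ during the calculations. In these units:
\begin{itemize}[leftmargin=*]
\item the portfolio $g$ has loss $g_i$ at $\wh y_i$, and adding a constant to all
entries of $g$ adds that constant to its loss on $\mc Y$;
\item a compact set of portfolios defines a decision problem if all their entries
lie in one interval of length $1+\theta$;
\item moving returns at cost at most $R^2$ changes the expected loss of any
policy by at most $R\sqrt N/D=\theta\tau$.
\end{itemize}
We also write $P_z$ for the vector $(P_z(\wh x_i))_{i\in[N]}$.

Let $(U_i,b_i)$, $i\in[N]$, be independent copies of $(U,b)$. These \emph{marks}
are not part of the market, so the scores of a rule do not depend on them. They
define the shifted distribution
\[
 \QQ'\Let\frac1N\sum_{i\in[N]}\delta_{(\wh x_i+b_iU_i,\ \wh y_i)}\in\BB(r).
\]
Under $\QQ'$, a policy that holds $g(x',\omega)$ at $x'$ has expected loss
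\begin{equation}\label{eq:H}
 \sum_{x'}\EE_\omega H(x',g(x',\omega)),\qquad
 H(x',g)\Let\frac1N\sum_{i\in[N]}g_i\mathbf 1\{\wh x_i+b_iU_i=x'\}.
\end{equation}
Below we use finite lists of random vectors $g^a\in[-1,1]^N$. For each label $a$
the triples $(g^a_i,U_i,b_i)$ are independent over $i$. Hence, with
$\bar H(x',a)=\EE H(x',g^a)$, we have $\EE|H(x',g^a)-\bar H(x',a)|\le N^{-1/2}$.
The numbers of labels $a$ and of points $x'$ will not depend on $K$ or on the
rule. We may thus fix $K$ so large that
\begin{equation}\label{eq:lln}
 \sum_{x'}\sum_a\EE\big|H(x',g^a)-\bar H(x',a)\big|\le\theta\tau .
\end{equation}
This allows us to replace $H$ by $\bar H$ in~\eqref{eq:H} with expected error at
most $\theta\tau$, even if the selected label depends on the marks. By linearity
the same holds for convex combinations of the $g^a$ and $0$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a conditional rule in the linear market. We construct a random feasible set.
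Let $\xi^0$ be uniform on $\{\pm1\}^N$ and independent of the marks. For
$z\in\mc Z$, let $\xi^z\in\{\pm1\}^N$ have conditionally independent coordinates
given the marks, with means $b_if(U_i,z-\wh x_i)$. The marks are independent and
the $b_i$ are symmetric, so $\xi^z$ is unconditionally uniform. Take $T$ from
Lemma~\ref{lem:resample} with $\delta=\theta\tau/(3|\mc Z|)$, and let
$\xi^{z,1},\dots,\xi^{z,T}$ be conditionally independent $\theta$-resamplings of
$\xi^z$. The feasible set consists of the portfolios
\[
 g^z=P_z+\tfrac12\xi^0+\theta\tau\quad(\text{steady}),\qquad
 g^{z,j}=P_z+\tfrac12\xi^{z,j}\quad(\text{fragile}),
\]
for $z\in\mc Z$ and $j\in[T]$. Their entries lie in an interval of length
$1+\theta$.

\emph{The benchmark.} By~\eqref{eq:bench}, the policy $x\mapsto g^{z(x)}$ shows that
\[
 V_R\le(\tfrac12+C\theta)\tau+\frac1{2N}\sum_{i\in[N]}\xi^0_i .
\]
The last term has mean zero.

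\emph{The rule selects fragile portfolios.} Fix $x'$ and $\omega$. For each $z$,
apply Lemma~\ref{lem:resample} to the function that maps $\xi$ to the score of
the portfolio $P_z+\xi/2$. With probability at least $1-\theta\tau$, every $z$
admits a $j$ such that the score of $g^{z,j}$ is at most that of $P_z+\xi^0/2$.
By~\eqref{eq:strict}, it is then strictly below the score of $g^z$. On this event
the selected portfolio is fragile.

\emph{Fragile portfolios lose under $\QQ'$.} Resampling multiplies conditional
means by $1-\theta$. Since $P_z\ge0$, inequality~\eqref{eq:attack} gives
\[
 \bar H(x',(z,j))\ge\PP(X'=x')\,(1-\theta)(\tfrac32-C\theta)\tau
 \qquad\text{for interior }x'.
\]
For all points and labels, $\bar H(x',a)\ge-\PP(X'=x')$. Non-interior points and
steady selections have total probability at most $2\theta\tau$.
By~\eqref{eq:H} and~\eqref{eq:lln}, the loss of the rule under $\QQ'$ has
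expectation at least $(\frac32-C\theta)\tau$.

Subtracting the bound on the benchmark, we find a realization with
$J_r(\pi)-V_R\ge(1-C\theta)\tau$. Dividing by $1+\theta$ restores the original
units, and $\theta\tau=\tau^{4/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau\le\tau_0$ and $\kappa^2=R^2\sqrt{r/R}$. Take $W$ nearly optimal for $S$,
scaled so that $M(W)$ is slightly below $\sqrt{R^2-\kappa^2}$. Let $Z(x,\omega)$
be $x+W$ rounded to a sufficiently fine lattice. Rounding does not increase total
variation. Proposition~\ref{prop:upper} and a passage to the limit give
\[
 \Delta(r,R)\le\tau\big(1-\sqrt{r/R}\big)^{-1/2}+(r/R)^{3/2}\le\tau+C\tau^{3/2},
\]
because $r/R\le4\tau$. With Theorem~\ref{thm:lower}, this proves both assertions
for $\tau\le\tau_0$. For $\tau>\tau_0$, the first assertion and the upper bound in
the second follow from $0\le\Delta\le1$. The remaining lower bound holds because
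$\Delta(r,R)$ is nondecreasing in $r$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:convex}}\label{app:convex}

We use the contraction principle~\cite[Theorem~4.4]{LT} in the following form.
If $|\cdot|$ is a seminorm on $\R^N$, $\xi$ is uniform on $\{\pm1\}^N$ and
$a\in[-1,1]^N$, then $\PP(|(a_i\xi_i)_i|>t)\le2\,\PP(|\xi|>t)$ for all $t>0$.

\begin{proof}[Proof of Theorem~\ref{thm:polytope}]
Work in the linear market and in its rescaled units. The score
$\Phi=\Phi_{x',\omega}$ of a set-based rule is a sublinear function of the
portfolio $g$, with $\Phi(0)=0$ and $\Phi(g+t)=\Phi(g)+t$. Let $e\ge0$ be the
supremum of $J_r(\pi)-V_R$ over linear decision problems on polytopes. In the
probabilities below, $x'$ is drawn from the law of $X'$, independently of
everything else. We test the rule on three polytopes.

\emph{First polytope: the convex hull of $0$ and the vectors $P_z-\tau$.}
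By~\eqref{eq:bench}, $V_R\le(-\frac12+C\theta)\tau$. Let $E$ be the set of pairs
$(x',\omega)$ at which the rule selects a nonzero portfolio. Every feasible
portfolio has loss at least $-\tau$. Averaging the loss under $\QQ'$ over the
marks gives $J_r(\pi)\ge-\tau\PP(E)$, and hence
\[
 \PP(E)\ge\tfrac12-e/\tau-C\theta .
\]
The selected portfolio has score at most zero. On $E$ there are therefore convex
weights $\lambda_z$, depending only on $(x',\omega)$, with
$\Phi(\sum_z\lambda_zP_z)\le\tau$.

\emph{Second polytope: the segment from $0$ to $\xi^0/2-\tau/8$,} where $\xi^0$ is
uniform and independent of the marks. Always holding the second endpoint gives
$\EE V_R\le-\tau/8+\theta\tau$. The rule selects $0$ whenever
$\Phi(\xi^0/2)>\tau/8$. By~\eqref{eq:lln}, its expected loss under $\QQ'$ is at
least $-\frac\tau8\PP(\Phi(\xi^0/2)\le\tau/8)-\theta\tau$. Thus
$\PP(\Phi(\xi^0/2)>\tau/8)\le8e/\tau+C\theta$. For the seminorm
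$|g|=\max\{\Phi(g),\Phi(-g)\}$, symmetry gives
\begin{equation}\label{eq:noise}
 \PP(|\xi^0/2|>\tau/8)\le16e/\tau+C\theta .
\end{equation}

\emph{Third polytope: the convex hull of $0$ and the vectors}
\[
 g^z=P_z+\tfrac12\big(b_if(U_i,z-\wh x_i)\big)_{i\in[N]}-\tfrac54\tau,
 \qquad z\in\mc Z.
\]
On $E$, the noise term of $\sum_z\lambda_zg^z$ is $(a_ib_i/2)_i$, where
$a\in[-1,1]^N$ does not depend on the signs $b_i$. If this term has seminorm at
most $\tau/8$, then sublinearity gives $\Phi(\sum_z\lambda_zg^z)\le-\tau/8$. By
the contraction principle and~\eqref{eq:noise}, the minimal score is therefore
negative with probability at least $\frac12-33e/\tau-C\theta$. In that case
positive homogeneity forces the selected portfolio into the convex hull of the
$g^z$.

By~\eqref{eq:attack}, $\bar H(x',z)\ge\PP(X'=x')(\frac14-C\theta)\tau\ge0$ for
interior $x'$. Holding $0$ shows that $V_R\le0$. Using~\eqref{eq:lln} once more,
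we obtain
\[
 e\ge\frac\tau4\Big(\frac12-\frac{33e}\tau\Big)-C\theta\tau,
 \qquad\text{and so}\qquad e\ge\frac\tau{74}-C\theta\tau .
\]
For small $\tau_0$ this gives $e/(1+\theta)>\tau/80$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mv}]
Use the covariate construction above. Index the samples by triples $(x,u,b)$, with
multiplicities that reproduce the law of $(\wh X,U,b)$. The sample $(x,u,b)$ has
covariate $x$. Put $\lambda=\eta\theta\tau$. For each $z\in\mc Z$, introduce $D_1$
identical steady assets and $D_2$ identical fragile assets, with respective
returns
\[
 -\lambda\Big(\frac{P_z(x)}2+\frac b2+\theta\tau\Big)
 \qquad\text{and}\qquad
 -\lambda\Big(\frac{P_z(x)}2+\frac b4\big(1+f(u,z-x)\big)\Big).
\]
Choose $D_1$ and $D_2$ so that $R/\sqrt{D_1}\le\lambda\theta\tau$ and
$D_1/D_2\le\theta\tau$. Note that $0<\sigma\le(1+\theta)\lambda$.

\emph{The benchmark.} At $x$, take $\beta=0$ and equal weights on the steady assets
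with index $z(x)$. The sample returns of this portfolio are at most $\lambda$ in
absolute value. Transport changes them by at most $R/\sqrt{D_1}$ in $L^2$. The
quadratic term thus contributes at most $4\lambda^2=4\eta\lambda\theta\tau$.
By~\eqref{eq:bench}, $V_R\le\eta\lambda(\frac14+C\theta)\tau$.

\emph{Structure of the objective.} Fix $x_0$ and $(\rho,\gamma,\eps)$. For
$w\in\R^N$ and $s\in\R$, define
\[
 F(w,s,\beta)=\sup\ \EE\big[(w_I+s\zeta-\beta)^2-\eta(w_I+s\zeta)
 \,\big|\,X\in\mc N_\gamma(x_0)\big].
\]
The supremum is over the laws of $(I,X,\zeta)\in[N]\times\R^n\times\R$ such that
$I$ is uniform, $\EE[\|X-\wh x_I\|^2+\zeta^2]\le\rho$, and the mass constraint
holds. The cheapest way to change $y^\top\alpha$ is to move $y$ along $\alpha$.
Hence the objective of~\eqref{eq:source} is
$F((\wh y_i^\top\alpha)_i,\|\alpha\|_2,\beta)$. The function $F$ is convex in
$(w,s)$ and even in $s$, so it is nondecreasing in $s\ge0$. It is unchanged when
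two entries of $w$ with the same covariate are swapped. Finally,
$F(w+t,s,\beta+t)=F(w,s,\beta)-\eta t$.

\emph{The model avoids steady assets.} Suppose that an optimal $\alpha$ gives some
steady asset more weight than some fragile asset with the same index $z$. Move
half of the difference, say $t>0$, from the former to the latter. This lowers
$\|\alpha\|_2$. Pair each sample $(x,u,+1)$ with a sample $(x,u,-1)$. In every pair,
the mean of the two portfolio returns rises by $t\lambda\theta\tau$. Their
absolute difference does not increase, because $0\le(1+f)/4\le1/2$. After
subtracting $t\lambda\theta\tau$, the new return vector is thus a convex
combination of vectors obtained from the old one by swaps within pairs. Raising
$\beta$ by $t\lambda\theta\tau$ now gives an objective value that is lower by at
least $\eta t\lambda\theta\tau$. This is a contradiction, since the optimal value
is finite. Hence the total weight on steady assets is at most
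$D_1/D_2\le\theta\tau$.

\emph{The shift.} Move the covariate of the sample $(x,u,b)$ to $x+bu$. The
resulting law lies in $\BB(r)$. At an interior $x'$ we have $\EE[b\mid X'=x']=0$.
By~\eqref{eq:attack}, every fragile asset then has conditional mean return at most
$-\lambda(\frac34-C\theta)\tau$. All returns are at most $\lambda$, and the
quadratic term of the loss is nonnegative. Therefore
$J_r(\pi)\ge\eta\lambda(\frac34-C\theta)\tau$, and
$J_r(\pi)-V_R\ge\eta\lambda(\frac12-C\theta)\tau\ge\eta\sigma\tau/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:N}]
(i) We may assume that $r\le R$. There are $d\le Ck$ and a $1$-Lipschitz map
$F:\R^n\to\R^d$ such that
$\|F(\wh x_i)-F(\wh x_j)\|_2\ge\frac12\|\wh x_i-\wh x_j\|_2$ for all $i,j$. If
$k=n$, take the identity. Otherwise, the Johnson--Lindenstrauss lemma~\cite{JL}
gives such a map on the sample covariates with $d\le C\log N$, and Kirszbraun's
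theorem~\cite{Kir} extends it to $\R^n$ with the same Lipschitz constant.

Let $W$ be uniform on the ball of radius $R/8$ in $\R^d$. Let $Z(x,\omega)$ be a
sample covariate whose image under $F$ is nearest to $F(x)+W$, with ties broken by
index. Then $\|Z(\wh x_i,\omega)-\wh x_i\|_2\le R/2$ for every $i$. The total
variation condition holds with $L=8v_{d-1}/(v_dR)\le C\sqrt k/R$. Now apply
Proposition~\ref{prop:upper} with $\kappa=R/2$.

(ii) Index the samples by $\xi\in\{\pm1\}^k$, with covariate
$\frac r2(\xi,0)\in\R^n$ and return $D(\xi,1)$. Let
$\mc Y=\{D(w,1):w\in[-1,1]^k\}$. Every affine function of $w$ is the loss of a
portfolio. Consider a diversified problem and $2k$ concentrated problems, indexed
by $(j,s)\in[k]\times\{\pm1\}$, with respective losses
\[
 \tfrac t2-a^\top w\quad\big(0\le t\le1,\ \|a\|_\infty\le t/k\big),
 \qquad\qquad
 t\,(sw_j-\tfrac14)\quad(0\le t\le1).
\]
These losses have range two, so the decision problems are obtained by halving
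them. Let $e$ be the largest value of $J_r(\pi)-V_R$ among these problems, in the
units displayed. Moving returns at cost $R^2$ changes expected losses by at most
$\delta=R/D$.

In the diversified problem, consider the policy with $t=1$ and
$a_j=\mathrm{sign}(x_j)/k$. Each wrong sign costs the adversary at least $r^2/4$,
so the expected number of wrong signs is at most $4R^2/r^2\le k/16$. Hence
$V_R\le-\frac38+\delta$. Let $q$ be the probability under $\wh\PP$ that the rule
selects $t>0$. The loss is at least $-t/2$, so $e\ge\frac38-\frac q2-\delta$.

Suppose that the rule selects $t>0$ at $(x,\omega)$, and let $\bar w$ be the mean
of $w$ under some member of $\mc C(x,\omega)$. The selected action has score at
most zero, so $\|\bar w\|_1\ge k/2$. At least $k/3$ coordinates therefore satisfy
$|\bar w_j|>1/4$. For each of them, the rule selects $t=0$ in the concentrated
problem $(j,\mathrm{sign}\,\bar w_j)$. By averaging, there is a concentrated
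problem $(j,s)$ in which the rule selects $t=0$ with probability at least $q/6$.

In this problem, replace the $j$-th covariate by an independent copy. The
transport cost is at most $r^2$, the law of the covariate vector is unchanged, and
this vector is now independent of $w_j$. The rule thus has expected loss
$-\EE t/4\ge-\frac14+\frac q{24}$. The constant policy $t=1$ gives
$V_R\le-\frac14+\delta$. Hence $e\ge\frac q{24}-\delta$. Eliminating $q$ yields
$e\ge\frac3{104}-\delta$, and $e/2\ge1/100$ for large $D$.
\end{proof}

\end{document}
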